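\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gckc}{\ensuremath{\gamma\mathrm{CkC}}}
\newcommand{\LP}{\mathrm{LP}}

\title{A Short Duality Proof of the $4$-Approximation for\\ $k$-Center with Covering Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Colorful $k$-Center asks for $k$ balls of smallest radius that cover a prescribed number of points from each of $\gamma$ groups. Anegg, Angelidakis, Kurpisz, and Zenklusen gave a $4$-approximation that runs in time $n^{O(\gamma)}$ on $n$ points. Their proof is a round-or-cut argument based on the ellipsoid method, and its extension to a lottery model nests this argument in a second ellipsoid method.

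We give short proofs of both results, with the same guarantees, that use neither cutting planes nor separation oracles. For Colorful $k$-Center, we solve the natural relaxation once, at twice the target radius. If its value is small, standard rounding applies. Otherwise, the dual solution groups all but $3\gamma$ balls of an optimal solution into known disjoint clusters, and only a subset-sum problem remains. For the lottery model, at most $n+2$ rounds of the same argument suffice.
\end{abstract}

\section{Introduction}

In $k$-Center, one wants to cover a finite metric space $(X,d)$ by $k$ balls of smallest common radius. This problem has a $2$-approximation~\cite{Gon85,HS85}, and so does Robust $k$-Center, where only a given number of points must be covered~\cite{CGK16,HPST19}. A solution to the robust problem may, however, leave out an entire group of clients, or leave out the same client every time. We consider two models that were designed to prevent this.

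Throughout, $n=|X|$, $B(c,r)=\{u\in X: d(c,u)\le r\}$, and $B(C,r)=\bigcup_{c\in C}B(c,r)$. For $A\subseteq X$ and $w\in\R^X$, we write $w(A)=\sum_{u\in A}w(u)$, and $\chi^A$ is the characteristic vector of $A$. The first model is due to Bandyapadhyay, Inamdar, Pai, and Varadarajan~\cite{BIPV19}.

\begin{definition}[$\gamma$-Colorful $k$-Center (\gckc)]
An instance consists of a finite metric space $(X,d)$, integers $k,\gamma\ge1$, possibly overlapping color classes $X_1,\dots,X_\gamma\subseteq X$, and requirements $m\in\Z_{\ge0}^\gamma$. A \emph{solution of radius $r$} is a set $C\subseteq X$ with $|C|\le k$ and
\[
|B(C,r)\cap X_\ell|\ge m_\ell\qquad\forall \ell\in[\gamma].
\]
The goal is to find a solution of minimum radius.
\end{definition}

The second is a lottery model. It was proposed for $\gamma=1$ by Harris, Pensyl, Srinivasan, and Trinh~\cite{HPST19}, and for general $\gamma$ by Anegg, Angelidakis, Kurpisz, and Zenklusen~\cite{AAKZ22}.

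\begin{definition}[Fair \gckc]
An instance is a \gckc{} instance together with a rational vector $p\in[0,1]^X$. A \emph{lottery of radius $r$} is a distribution over solutions $C$ of radius $r$ such that
\[
\Pr[u\in B(C,r)]\ge p(u)\qquad\forall u\in X.
\]
The goal is to find a lottery of minimum radius.
\end{definition}

Rounding the natural relaxation of \gckc{} gives twice the optimal radius, but opens up to $\gamma-1$ extra centers~\cite{BIPV19}. Three ways of avoiding the extra centers are known in general metrics. Anegg et al.~\cite{AAKZ22} obtain a factor of $4$ in time $n^{O(\gamma)}$. They run the ellipsoid method on the integer hull of the relaxation, with an oracle that either rounds the current point or cuts it off. Jia, Sheth, and Svensson~\cite{JSS22} obtain the better factor $3$ in the larger time $n^{O(\gamma^2)}$. They reduce to well-separated instances, guess optimal balls that gain the most from being enlarged, and then treat dense and sparse regions separately. Finally, greedy methods that process one color at a time~\cite{IV21,AVZ22} need no linear programming, but their factors are exponential in $\gamma$. To our knowledge, round-or-cut has remained the only route to a factor of $4$ in time $n^{O(\gamma)}$.

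\subsection{Our results}

We give simpler proofs of the main theorem of~\cite{AAKZ22} and of its extension to lotteries.

\begin{theorem}[\cite{AAKZ22}]\label{thm:main}
\gckc{} can be approximated within a factor of $4$ in time $|X|^{O(\gamma)}$.
\end{theorem}

\begin{theorem}[\cite{AAKZ22}]\label{thm:fair}
Fair \gckc{} can be approximated within a factor of $4$ in time $\poly(L)\cdot|X|^{O(\gamma)}$ on inputs of encoding length $L$.
\end{theorem}

The proofs rely only on textbook facts~\cite{Sch86}. For Theorem~\ref{thm:main}, we need that an explicitly given linear program and its dual can be solved in polynomial time, and that a vertex of an explicitly given polytope can be found in polynomial time. For Theorem~\ref{thm:fair}, we also need that, in polynomial time, a point of such a polytope can be written as a convex combination of vertices, and a flow in an acyclic digraph can be decomposed into paths.

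\subsection{Outline of the technique and paper organization}

Suppose that a solution of radius $r$ exists. We ask whether $k-\gamma$ fractional balls of radius $2r$ can meet the requirements. If they can, the known rounding gives $k$ balls of radius $4r$. If they cannot, duality provides weights on the points such that every ball of radius $2r$ weighs at most $1$, whereas the points covered by any solution weigh more than $k-\gamma$. Hence all but $3\gamma$ balls of a radius $r$ solution weigh more than $2/3$. The key observation is that \emph{intersection is transitive among radius $r$ balls of weight more than $2/3$}. These balls therefore form disjoint clusters of radius $3r$, among which we can choose by dynamic programming.

The rounding step (Lemma~\ref{lem:round}) is that of~\cite{HPST19,BIPV19}. From~\cite{AAKZ22} we keep the plan of rounding when about $\gamma$ centers are to spare, and otherwise combining $O(\gamma)$ guessed centers with a dynamic program. There, the clusters depend on the current fractional point and may be the wrong ones. Each failure must then be turned into a valid inequality for the integer hull, and the ellipsoid method is needed to bound the number of failures. Here, the dual solution yields clusters that work for all solutions at once, so this whole search disappears. For lotteries, a counting argument also replaces the outer ellipsoid method of~\cite{AAKZ22}.

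Two further works use related ideas. Jia et al.~\cite{JSS22} also group strongly overlapping balls before solving a subset-sum problem, measuring overlap by color counts against guessed thresholds. Blauth and Pr\"u{\ss}ner~\cite{BP26} use the dual of a covering program to guide an enumeration of centers for Non-Uniform $k$-Center.

Section~\ref{sec:main} proves Theorem~\ref{thm:main}, including the steps taken from earlier work. Section~\ref{sec:fair} proves Theorem~\ref{thm:fair}.

\section{A $4$-approximation for \gckc{} through duality}\label{sec:main}

We may assume that $n\ge2$, $k\le n$, and $m_\ell\le|X_\ell|$ for all $\ell$. In both problems, the optimal radius is one of the at most $n^2$ values $d(u,v)$, because balls change only at these values. We try them in increasing order and stop at the first success. It thus suffices to give, for a fixed $r$, a procedure that returns a solution of radius $4r$ or fails, and that does not fail if a solution of radius $r$ exists.

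Let $\mathcal{Q}=\{x\in[0,1]^X: x(X_\ell)\ge m_\ell\ \ \forall\ell\in[\gamma]\}$, and consider the relaxation with doubled radius:
\begin{equation}\label{eq:lp}
\min\left\{\,y(X)\;\middle|\; x\in\mathcal{Q},\ \ y\in\R_{\ge0}^X,\ \ y(B(u,2r))\ge x(u)\ \ \forall u\in X\,\right\}.
\end{equation}
It is feasible, as $x=y=\chi^X$ shows. We first treat the case in which its value is small.

\begin{lemma}[following~\cite{HPST19,BIPV19}]\label{lem:round}
Given a feasible point $(x,y)$ of~\eqref{eq:lp} with $y(X)\le k-\gamma$, one can compute a solution of radius $4r$ in polynomial time.
\end{lemma}

\begin{proof}
While unassigned points remain, pick an unassigned point $s_i$ of largest $x$-value, and assign all unassigned points of $B(s_i,4r)$ to a new cluster $D_i$. This gives a partition $D_1,\dots,D_q$ of $X$. The balls $B(s_i,2r)$ are pairwise disjoint, so $\sum_i x(s_i)\le\sum_i y(B(s_i,2r))\le k-\gamma$. Moreover, $x(s_i)\ge x(u)$ for $u\in D_i$, so $\sum_i|D_i\cap X_\ell|\,x(s_i)\ge x(X_\ell)\ge m_\ell$. Hence $(x(s_i))_{i\in[q]}$ lies in the polytope
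\[
\mathcal{Z}=\Big\{z\in[0,1]^q\;\Big|\;\sum_i z_i\le k-\gamma,\ \ \sum_i|D_i\cap X_\ell|\,z_i\ge m_\ell\ \ \forall\ell\in[\gamma]\Big\}.
\]
Take any vertex $z$ of $\mathcal{Z}$, and let $C_z=\{s_i:z_i>0\}$. As $B(C_z,4r)$ contains every $D_i$ with $z_i>0$, it meets all requirements. If $z$ is integral, then $|C_z|\le k-\gamma$. Otherwise, at most $k-\gamma-1$ coordinates of $z$ equal $1$. At most $\gamma+1$ coordinates are fractional, because $\mathcal{Z}$ has only $\gamma+1$ constraints besides $0\le z\le1$. So $|C_z|\le k$ in both cases.
\end{proof}

If the value of~\eqref{eq:lp} is large, its dual will supply weights of the following kind.

\begin{definition}[packing, heavy point]
A vector $\alpha\in\R_{\ge0}^X$ is a \emph{packing} if $\alpha(B(v,2r))\le1$ for all $v\in X$. Given a packing, a point $c\in X$ is \emph{heavy} if $\alpha(B(c,r))>2/3$.
\end{definition}

Write $a\sim b$ if $B(a,r)\cap B(b,r)\ne\emptyset$. The next lemma is the reason for doubling the radius.

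\begin{lemma}\label{lem:heavy}
For every packing, $\sim$ is an equivalence relation on the heavy points.
\end{lemma}

\begin{proof}
Only transitivity needs an argument. Let $a\sim b\sim c$ be heavy. For $v\in B(a,r)\cap B(b,r)$, both balls lie in $B(v,2r)$. Therefore
\[
\alpha\big(B(b,r)\setminus B(a,r)\big)\le 1-\alpha(B(a,r))<1/3.
\]
In the same way, $\alpha(B(b,r)\setminus B(c,r))<1/3$. Since $\alpha(B(b,r))>2/3$, some point of $B(b,r)$ lies in both $B(a,r)$ and $B(c,r)$.
\end{proof}

\begin{lemma}\label{lem:dp}
Given a packing $\alpha$ such that some (unknown) solution $C$ of radius $r$ satisfies $\alpha(B(C,r))>k-\gamma$, one can compute a solution of radius $3r$ in time $n^{O(\gamma)}$.\footnote{Here and in Lemma~\ref{lem:network}, $\alpha$ is used only to list the heavy points. We count this with the time needed to compute $\alpha$.}
\end{lemma}

\begin{proof}
Let $K_1,\dots,K_q$ be the equivalence classes from Lemma~\ref{lem:heavy}. Pick any $s_i\in K_i$, and set $D_i=B(K_i,r)$. The sets $D_i$ are pairwise disjoint by the definition of $\sim$. Also $D_i\subseteq B(s_i,3r)$, because $c\sim s_i$ implies $d(c,s_i)\le2r$.

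Call a pair $(G,I)$ with $G\subseteq X$ and $I\subseteq[q]$ \emph{good} if $|G|<3\gamma$, $|G|+|I|\le k$, and the set
\[
T(G,I)=B(G,r)\cup\bigcup_{i\in I}D_i
\]
contains at least $m_\ell$ points of each $X_\ell$. For a good pair, $G\cup\{s_i:i\in I\}$ is a solution of radius $3r$, since its balls of that radius cover $T(G,I)$.

To see that a good pair exists, let $G$ be the set of points of $C$ that are not heavy, and let $I=\{i:K_i\cap C\ne\emptyset\}$. Then $|G|+|I|\le k$ and $T(G,I)\supseteq B(C,r)$. Furthermore,
\[
k-\gamma<\alpha(B(C,r))\le|C\setminus G|+\tfrac23|G|\le k-\tfrac13|G|,
\]
so $|G|<3\gamma$.

To find a good pair, we try every $G$ and run the subset-sum dynamic program. Explicitly, let $\col(A)=(|A\cap X_\ell|)_{\ell\in[\gamma]}$. The states are the tuples $(G,i,j,a)$ with $|G|<3\gamma$, $0\le i\le q$, $0\le j\le k$, and $a\in\{0,\dots,n\}^\gamma$. The initial states are those of the form $(G,0,|G|,\col(B(G,r)))$. From $(G,i-1,j,a)$ one may skip or take $D_i$, moving to
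\[
(G,i,j,a)\qquad\text{or}\qquad\big(G,\,i,\,j+1,\,a+\col(D_i\setminus B(G,r))\big),
\]
respectively, provided this is a state. The final states are those with $i=q$ and $a\ge m$. Because the sets $D_i$ are disjoint, the paths from initial to final states correspond exactly to the good pairs. There are $n^{O(\gamma)}$ states, so a graph search finds such a path in the stated time.
\end{proof}

It remains to obtain the packing. We use strong duality in the following form. If $W$ is a polyhedron and $\tau=\min\{c^\top w: w\in W,\ Aw\ge0\}$ is finite, then the part $\alpha\ge0$ of an optimal dual solution that belongs to the rows of $A$ satisfies\footnote{For $W=\{w:Mw\ge b\}$, an optimal dual solution $(\alpha,\beta)\ge0$ has $A^\top\alpha+M^\top\beta=c$ and $\beta^\top b=\tau$. Thus $c^\top w-\alpha^\top Aw=\beta^\top Mw\ge\tau$ for $w\in W$.}
\begin{equation}\label{eq:dual}
c^\top w-\alpha^\top Aw\ge\tau\qquad\forall w\in W.
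\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Solve~\eqref{eq:lp} and its dual. If the value is at most $k-\gamma$, apply Lemma~\ref{lem:round}. Otherwise, let $\alpha(u)$ be the dual multiplier of the constraint $y(B(u,2r))\ge x(u)$. By~\eqref{eq:dual} and the symmetry of $d$,
\[
\sum_{v\in X}y(v)\big(1-\alpha(B(v,2r))\big)+\alpha^\top x>k-\gamma\qquad\forall x\in\mathcal{Q},\ y\in\R_{\ge0}^X.
\]
Each $y(v)$ can be arbitrarily large, so its coefficient is nonnegative. Thus $\alpha$ is a packing. If $C$ is a solution of radius $r$, then taking $y=0$ and $x=\chi^{B(C,r)}$ gives $\alpha(B(C,r))>k-\gamma$, and Lemma~\ref{lem:dp} finds a solution of radius $3r$. The total time over all $r$ is $n^{O(\gamma)}$.
\end{proof}

\section{Extension to the lottery model of Harris et al.}\label{sec:fair}

For a lottery, duality gives $\alpha(B(C,r))>k-\gamma$ only on average over $C$. One dynamic program therefore accounts for at least one solution in the support, but perhaps not for all of them. Since a support of size $n+1$ suffices, we can afford to repeat. Subsection~\ref{sec:rounds} derives Theorem~\ref{thm:fair} from refinements of Lemmas~\ref{lem:round} and~\ref{lem:dp}, which are verified in Subsection~\ref{sec:refine}.

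\subsection{Reduction to $n+2$ explicit linear programs}\label{sec:rounds}

Fix $r$ as before. The first refinement is a randomized form of the rounding.

\begin{lemma}\label{lem:random}
Given a feasible point $(x,y)$ of~\eqref{eq:lp} with $y(X)\le k-\gamma$, one can compute in polynomial time a distribution over solutions $C$ of radius $4r$ with $\Pr[u\in B(C,4r)]\ge x(u)$ for all $u\in X$.
\end{lemma}

The second refinement lets us express the dynamic program by flow constraints, which is a standard device~\cite{MRC90}.

\begin{definition}[network]
A \emph{network} is an acyclic digraph with a source, a sink, and a label $T_e\subseteq X$ on each arc $e$. Each source--sink path $P$ comes with an efficiently computable solution $C_P$ of radius $4r$, and the labels along $P$ are pairwise disjoint subsets of $B(C_P,4r)$. The network \emph{captures} a set $C\subseteq X$ if the labels along some source--sink path cover $B(C,r)$.
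\end{definition}

\begin{lemma}\label{lem:network}
Given a packing $\alpha$, one can construct in time $n^{O(\gamma)}$ a network $N_\alpha$ that captures every solution $C$ of radius $r$ with $\alpha(B(C,r))>k-\gamma$.
\end{lemma}

We \emph{merge} two networks by identifying their sources and identifying their sinks. The result is a network that captures everything captured by either of the two.

Our lottery will use Lemma~\ref{lem:random} with some probability $\theta$, and will otherwise use a random path of a network $N$. This leads to the following program in the variables $\theta\in[0,1]$, $x,y\in\R_{\ge0}^X$, and a nonnegative source--sink flow $f$ of value $1-\theta$ in $N$:
\[
\begin{array}{rrcll}
\LP(N):\quad\min & y(X)-(k-\gamma)\theta\\[2pt]
\text{s.t.} & y(B(u,2r)) &\ge& x(u) & \forall u\in X\\[2pt]
& x(u) &\le& \theta & \forall u\in X\\[2pt]
& x(X_\ell) &\ge& \theta\, m_\ell & \forall\ell\in[\gamma]\\[2pt]
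& x(u)+\sum_{e:\,u\in T_e}f(e) &\ge& p(u) & \forall u\in X.
\end{array}
\]
Its optimal value is finite, because $\theta=1$, $x=y=\chi^X$, $f=0$ is feasible and the objective is at least $-k$.

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Start with the network $N$ that has no arcs. In each round, solve $\LP(N)$ and its dual, and proceed according to the optimal value.

\emph{Case 1: the value is at most $0$.} Decompose $f$ into paths $P$ with weights $\mu_P$ summing to $1-\theta$, and output $C_P$ with probability $\mu_P$. The labels along a path are disjoint, so these outcomes cover $u$ with total probability at least $\sum_{e:\,u\in T_e}f(e)$. If $\theta>0$, then $(x/\theta,y/\theta)$ satisfies the hypothesis of Lemma~\ref{lem:random}, and with the remaining probability $\theta$ we draw from the resulting distribution. This adds at least $x(u)$ to the probability of covering $u$. If $\theta=0$, then $x=0$. Either way, the last constraint of $\LP(N)$ shows that we have a lottery of radius $4r$, and we stop.

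\emph{Case 2: the value is positive.} Let $\alpha(u)$ be the dual multiplier of $y(B(u,2r))\ge x(u)$. By~\eqref{eq:dual},
\begin{equation}\label{eq:fairdual}
\sum_{v\in X}y(v)\big(1-\alpha(B(v,2r))\big)+\alpha^\top x>(k-\gamma)\theta
\end{equation}
for all $(\theta,x,y,f)$ that satisfy the remaining constraints of $\LP(N)$. These constraints allow any $y\ge0$, so $\alpha$ is a packing. We merge $N_\alpha$ into $N$ and start the next round.

Suppose that a lottery of radius $r$ exists. We claim that Case~2 occurs at most $n+1$ times. The lotteries of radius $r$ form a polytope defined by nonnegativity and $n+1$ further constraints. A vertex $\lambda$ of this polytope is supported on at most $n+1$ solutions. Fix such a $\lambda$ for the analysis. In a round where Case~2 occurs, let $\mathcal{U}$ be the set of solutions in its support that $N$ does not yet capture, and put
\[
\theta=\sum_{C\in\mathcal{U}}\lambda(C),\qquad x=\sum_{C\in\mathcal{U}}\lambda(C)\,\chi^{B(C,r)},\qquad y=0.
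\]
For every other $C$ in the support, let $f$ send $\lambda(C)$ units along a path whose labels cover $B(C,r)$. This point satisfies all constraints of $\LP(N)$ except possibly $y(B(u,2r))\ge x(u)$. Hence~\eqref{eq:fairdual} applies and reads
\[
\sum_{C\in\mathcal{U}}\lambda(C)\,\big(\alpha(B(C,r))-(k-\gamma)\big)>0.
\]
So some $C\in\mathcal{U}$ has $\alpha(B(C,r))>k-\gamma$, and $N_\alpha$ captures it. Thus $\mathcal{U}$ shrinks each time Case~2 occurs, which proves the claim.

We may therefore reject $r$ if Case~1 has not occurred after $n+2$ rounds. Every network that arises has size $n^{O(\gamma)}$, and the numbers in $\LP(N)$ are entries of $p$ or integers of absolute value at most $n+\gamma$. The total time over all $r$ is $\poly(L)\cdot n^{O(\gamma)}$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:random} and~\ref{lem:network}}\label{sec:refine}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
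We use the notation from the proof of Lemma~\ref{lem:round}. Write $(x(s_i))_{i\in[q]}$ as a convex combination of vertices of $\mathcal{Z}$, draw a vertex $z$ accordingly, and output $C_z$. We showed that $C_z$ is a solution of radius $4r$ for every vertex $z$. A point $u\in D_i$ is covered with probability at least $\Pr[z_i>0]\ge\mathbb{E}[z_i]=x(s_i)\ge x(u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Take the graph of states from the proof of Lemma~\ref{lem:dp}, which does not depend on $C$. Add a source with an arc to each initial state, and a sink with an arc from each final state. Label the arc into the initial state for $G$ by $B(G,r)$, each arc that takes $D_i$ by $D_i\setminus B(G,r)$, and all other arcs by $\emptyset$. A source--sink path $P$ corresponds to a good pair $(G,I)$, and its labels are pairwise disjoint with union $T(G,I)$. With $C_P=G\cup\{s_i:i\in I\}$, we obtain a network. For every solution $C$ of radius $r$ with $\alpha(B(C,r))>k-\gamma$, that proof exhibits a good pair with $T(G,I)\supseteq B(C,r)$, so $C$ is captured.
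\end{proof}

\section{Conclusion}

The relaxation with doubled radius either leaves enough spare centers for rounding, or has a dual solution that reduces \gckc{} to a subset-sum problem. This alternative gives both approximation results of~\cite{AAKZ22} using only explicit linear programs.

The factor $4$ arises only in the rounding case, while the dual case gives $3$. It would be interesting to know whether another relaxation balances the two cases. That could lead to an equally short proof of the factor $3$ of~\cite{JSS22}, which our argument does not recover.

\end{document}
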